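# ONE ACTIVATION PER ROUND REVEALS THE WITHHELD DATA IN LOCAL-LOSS SPLIT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In ordinary split learning, a client must upload the activations of every sample it trains on. Local-loss-based training removes this requirement, so a client can train on a sample and withhold it from the main server. We ask whether the withheld samples stay hidden, and we show that they do not. Consider a sigmoid client model of any depth and widths, trained by full-batch gradient descent with a fixed learning rate. The main server receives *one activation of one sample* per round, and sees no weights, gradients or labels. Let $D$ be the number of degrees of freedom in the data and the initial model. After $D+6$ rounds, the uploads almost surely determine *the entire labelled training set*, up to an orthogonal map of the inputs and a renaming of samples and classes. After $D-1$ rounds, no given nonconstant analytic statistic of the inputs is determined. The dataset may be arbitrarily large compared with the model. These are identifiability results and do not provide an efficient attack.

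## 1 INTRODUCTION

Split learning (SL) places the first layers of a network at the clients and the remaining layers at a server (Gupta & Raskar, 2018). SplitFed (Thapa et al., 2020) uses two servers. A fed server averages the client-side models, and a main server receives cut-layer activations and returns gradients. The main server is never given the client-side weights.

Anonymous (n.d.) replaces the returned gradients by a local loss, computed through a small auxiliary network at each client. The purpose is to save latency and communication. That work notes that the uploaded activations may leak data, but does not analyze the leakage.

The local loss also creates an option that SplitFed lacks. Since clients need nothing from the main server, they can use their sensitive samples for the local update and upload activations only for harmless ones. This raises a question: *what does the main server learn about samples that are trained on but never uploaded?* Such samples reach it only by moving weights that it cannot see, through an auxiliary network that it cannot see either.

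**Contributions:** We answer this question for a single uploaded number per round. The recovery guarantee then holds for every protocol that uploads this number together with anything else.

- We prove that **all withheld inputs and their labels are determined**, up to the symmetries of training. This holds for every depth, all widths and every sequence of positive learning rates.
- For a fixed learning rate we locate the **threshold to within an additive constant**. No analytic statistic of the inputs is determined by $D-1$ rounds, and the whole dataset is determined by $D+6$ rounds.
- For arbitrary upload patterns, we show that **local identifiability becomes global after six more rounds**.

## 2 Backgrounds and Related Works

**Local losses in SL:** The algorithm of Anonymous (n.d.) adapts decoupled greedy learning (Belilovsky et al., 2020) to SplitFed. Mu & Shen (2023) use the local loss to upload activations less often, in order to reduce communication.

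**Reconstruction attacks:** Pasquini et al. (2021) recover inputs by returning malicious gradients, which is impossible here. The closest threat model is that of UnSplit (Erdoğan et al., 2022), where a passive server that knows only the architecture fits weights and inputs jointly. Its evidence is empirical, and it targets samples whose activations were uploaded. Provable reconstruction is known from the full gradient of a wide network (Wang et al., 2023) and from the parameters of an infinitely wide one (Loo et al., 2024). Our server observes neither gradients nor parameters, and the network may have width one.

**Identifiability of networks:** A generic sigmoidal network is determined by its input–output map (Fefferman, 1994; Vlačić & Bölcskei, 2021). With $P$ parameters, $2P+1$ generic known inputs suffice (Sontag, 2002; Grohs & Trödler, 2026). We borrow Fefferman's idea of matching neurons through their poles. In our problem, however, the inputs are unknown and cannot be varied.

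**Delay embeddings:** A $D$-dimensional state is determined by $2D+1$ successive values of a generic observable of a generic system (Takens, 1981). Under suitable hypotheses, $D+1$ values suffice almost surely (Barański et al., 2020). These theorems perturb the observable by functions of the whole state, which here would give the server direct access to the withheld data. They do not apply to our fixed observable.

**Transcendence tools:** We use the theorem of Ax (1971). The "tight" spaces of Appendix A are a version of the self-sufficient sets of Zilber (2005) and Kirby (2010).

## 3 Training with Withheld Samples

### 3.1 Client-Side Model and Local Loss

The clients together hold inputs $X=(x_1,\dots,x_n)$ in $\mathbb R^d$, with labels $y_i\in\{1,\dots,m\}$. The client-side model $\mathbf w_C=(W_\ell,b_\ell)_{\ell\le L}$ has widths $q_1,\dots,q_L$. The auxiliary network $\mathbf a_C=(A,a)$ is one fully connected layer. With $h_{i,0}=x_i$,

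$$u_{i,\ell}=W_\ell h_{i,\ell-1}+b_\ell,\quad h_{i,\ell}=\sigma(u_{i,\ell}),\quad o_i=Ah_{i,L}+a,\quad p_i=\mathrm{softmax}(o_i). \tag{1}$$

The local loss of sample $i$ is the cross-entropy $-\log p_{i,y_i}$. We write $\theta=(\mathbf w_C,\mathbf a_C)$, and $u_{i,\ell,j}$ for the $j$-th coordinate of $u_{i,\ell}$. A superscript $t$ denotes the round.

### 3.2 Protocol Description

Each round $t=0,\dots,T-1$ has three steps.

**Step 1 (Download):** The clients obtain $\theta^t$ from the fed server.

**Step 2 (Upload):** The owner of sample 1 sends the single activation $h^t_{1,L,1}$ to the main server. Equivalently, the main server learns $z^t=u^t_{1,L,1}$.

**Step 3 (Local update and aggregation):** The clients take a gradient step on all their samples, and the fed server averages the results:

$$\theta^{t+1}=\theta^t-\frac{\eta_t}{n}\sum_{i=1}^n\nabla_\theta\big(-\log p^t_{i,y_i}\big). \tag{2}$$

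### 3.3 Symmetries and Degrees of Freedom

An *explanation* of the uploads is any triple $(X',y',\theta'^0)$ whose run produces the same uploads. Explanations need not be generic or close to the truth.

Two labelled datasets are *equivalent* if they differ by an orthogonal map of $\mathbb R^d$, a reordering of the samples and a renaming of the classes. No server can do better than this. In particular, replacing $(x_i,W_1)$ by $(Ox_i,W_1O^\top)$ with $O$ orthogonal changes no activation in any round.

Adding a common vector to all rows of $[A,a]$ also changes nothing. We therefore normalize every run so that $x_i\in\mathrm{span}(e_1,\dots,e_i)$ for $i\le d$ and $\mathbf 1^\top[A,a]=0$. Update (2) preserves both conditions. The normalized state $\xi^t=(X,\theta^t)$ lies in a vector space of dimension

$$D=nd-\frac{d(d-1)}2+|\mathbf w_C|+(m-1)(q_L+1), \tag{3}$$

where $|\mathbf w_C|$ is the number of client-side parameters. We write $\xi=\xi^0\in\mathbb R^D$.

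## 4 Leakage Analysis

**Assumption 1** *The activation is $\sigma(u)=1/(1+e^{-u})$. The depth $L\ge1$ and the widths are arbitrary, $m\ge2$, and $n\ge d+2$.*

**Assumption 2** *Training follows (2) with $\eta_t>0$. The main server knows $n$, the architecture and the learning rates.*

**Assumption 3** *The labels are arbitrary. Given the labels, $(X,\theta^0)$ has a probability density.*

Assumption 2 describes the algorithm of Anonymous (n.d.) with full participation, equal local dataset sizes and one full-batch step per round. Under Assumption 3 the normalized state $\xi$ also has a density, because normalization is a submersion outside a null set. Our main theorem follows, with the proof in Appendix B.

**Theorem 1** *Suppose Assumptions 1–3 hold.*

*(a) Let the learning rate be constant and $T\le D-1$. Let $g(X)$ be any nonconstant, orthogonally invariant, real analytic function. Almost surely, the values of $g$ over all explanations of $z^0,\dots,z^{T-1}$ contain an open interval around the true value.*

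*(b) Let the learning rate be constant and $T\ge D+6$. Almost surely, every explanation has a dataset equivalent to $(X,y)$.*

*(c) For arbitrary positive learning rates, the conclusion of (b) holds when $T\ge3D+6$.*

Part (a) applies even to $\|x_1\|^2$, the squared norm of the uploaded sample. Thus a withheld sample is determined at most six rounds later than the sample whose activation is sent in every round. Part (c) covers diminishing learning rates such as $\eta_0/(1+t)$.

A Jacobian computation can only show that explanations are isolated. The main difficulty is to exclude distant ones, and the next theorem does so for any upload pattern. Its proof is in Appendix C.

**Theorem 2** *Suppose Assumptions 1–3 hold. In rounds $0,\dots,s-1$, let the clients upload any prescribed collection of cut-layer coordinates of any samples. Suppose the Jacobian of these uploads with respect to $\xi$ has rank $D$ at some point. Then almost surely every explanation of these uploads together with $z^s,\dots,z^{s+5}$ has a dataset equivalent to $(X,y)$.*

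The recovery also tolerates small errors.

**Corollary 1** *In Theorem 1(b), 1(c) or 2, almost surely the following holds. For every $R$ there are $c,\varepsilon_0>0$ such that, if a normalized run with $\|\xi'\|\le R$ matches the uploads to within $\varepsilon\le\varepsilon_0$, then up to equivalence its labels are correct and its inputs are within $c\varepsilon$ of the true ones.*

**Limitations:** The constants in Corollary 1 depend on the instance. We do not bound them, and the required precision may be very high. Theorem 1(a) concerns exact determination and is not a statistical privacy guarantee. The cases $D\le T\le D+5$ are left open. ReLU and convolutional layers, momentum, mini-batches and client sampling are not covered.

## 5 Examples

The following numbers are evaluations of (3). We ran no experiments.

**A small tabular task:** Take $n=100$, $d=10$, widths $(8,4)$ and two classes, so that $D=1084$. After 1083 rounds, no distance between two records is determined. After 1090 rounds, all distances and the partition into classes are determined, although 99 records were never uploaded.

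**MNIST-sized dimensions:** Take $n=60{,}000$, $d=784$, $m=10$, $|\mathbf w_C|=387{,}840$ and $q_L=2304$. These sizes come from the convolutional model of Anonymous (n.d.) and serve only to indicate scale. They give $D\approx4.7\times10^7$, far more rounds than any practical run. As a communication load, however, this is small: one ordinary round with 300 clients of 60 samples each already uploads about $4.1\times10^7$ activations.

## 6 Conclusion

Local losses allow clients to train on samples without uploading them, but this does not hide the samples from a server with unlimited precision and computation. One activation per round determines the whole labelled dataset, in a number of rounds that is optimal up to six when the learning rate is fixed. For richer uploads, Theorem 2 reduces a recovery guarantee to a rank computation. Whether the reconstruction can be made efficient remains open.

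## REFERENCES

Anonymous. Accelerating federated split learning via local-loss-based training. Manuscript under double-blind review, n.d.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

K. Barański, Y. Gutman, and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 33, 2020.

E. Belilovsky, M. Eickenberg, and E. Oyallon. Decoupled greedy learning of CNNs. In *ICML*, 2020.

A. Crăciun and D. Ghoshdastidar. Non-singularity of the gradient descent map for neural networks with piecewise analytic activations. *arXiv:2510.24466*, 2025.

E. Erdoğan, A. Küpçü, and A. E. Çiçek. UnSplit: Data-oblivious model inversion, model stealing, and label inference attacks against split learning. In *WPES*, 2022.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10, 1994.

P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. *arXiv:2611.25867*, 2026.

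O. Gupta and R. Raskar. Distributed learning of deep neural network over multiple agents. *Journal of Network and Computer Applications*, 116, 2018.

J. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society*, 42, 2010.

N. Loo, R. Hasani, M. Lechner, A. Amini, and D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. In *ICLR*, 2024.

Y. Mu and C. Shen. Communication and storage efficient federated split learning. *arXiv:2302.05599*, 2023.

D. Pasquini, G. Ateniese, and M. Bernaschi. Unleashing the tiger: Inference attacks on split learning. In *ACM CCS*, 2021.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

F. Takens. Detecting strange attractors in turbulence. In *Lecture Notes in Mathematics* 898, 1981.

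C. Thapa, M. A. P. Chamikara, and S. Camtepe. SplitFed: When federated learning meets split learning. *arXiv:2004.12088*, 2020.

V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376, 2021.

Z. Wang, J. D. Lee, and Q. Lei. Reconstructing training data from model gradient, provably. In *AISTATS*, 2023.

B. Zilber. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Annals of Pure and Applied Logic*, 132, 2005.

## A PRELIMINARY LEMMAS

Fix the labels. Every quantity of the run is then a real analytic function of $\xi$. Below, "nonzero" and "distinct" refer to such functions. A nonzero analytic function on a connected open set vanishes only on a null set.

### A.1 Backpropagation and gates

Put $\gamma_t=\eta_t/n$, $G_{ik}=1+\langle x_i,x_k\rangle$ and $S_{i,\ell}=\mathrm{diag}_j\big(h_{i,\ell,j}(1-h_{i,\ell,j})\big)$. Backpropagation gives $\delta_{k,L}=S_{k,L}A^\top(p_k-e_{y_k})$ and $\delta_{k,\ell}=S_{k,\ell}W_{\ell+1}^\top\delta_{k,\ell+1}$. With right-hand sides evaluated in round $t$,

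$$\begin{aligned}[W_\ell,b_\ell]^{t+1}&=[W_\ell,b_\ell]-\gamma_t\sum_k\delta_{k,\ell}\,[h_{k,\ell-1}^\top,1],\\ [A,a]^{t+1}&=[A,a]-\gamma_t\sum_k(p_k-e_{y_k})\,[h_{k,L}^\top,1].\end{aligned} \tag{4}$$

Let $J_{k,j}$ be column $j$ of $J_k=AS_{k,L}W_L\cdots S_{k,2}W_2$, where $J_k=A$ if $L=1$. Then

$$u^{t+1}_{i,1,j}=u_{i,1,j}-\gamma_t\sum_kG_{ik}\,h_{k,1,j}(1-h_{k,1,j})\,J_{k,j}^\top(p_k-e_{y_k}). \tag{5}$$

Crăciun & Ghoshdastidar (2025) prove statements like the next one for almost all learning rates. For our model it holds for all of them.

**Lemma 1** *The map $\xi\mapsto\xi^t$ has a nonzero Jacobian determinant.*

*Proof.* A composition of analytic maps with nonzero Jacobian determinants has the same property, so one round suffices. Take $A=0$, $a=R(e_1-\mathbf 1/m)$ and $b_L=R\mathbf 1$, and fix the other coordinates. As $R\to\infty$, both $\mathrm{diag}(p_i)-p_ip_i^\top$ and $\partial h_{i,L}/\partial\mathbf w_C$ tend to zero. Since $A=0$, the Hessian of the loss in $\theta$ tends to zero. The round map fixes $X$, so its determinant tends to 1. ∎

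Hence a nonzero analytic function of the state stays nonzero when evaluated at $\xi^t$. In particular, in every round all weights are nonzero and the entries of $J_{k,j}$ are pairwise distinct.

A *gate* is either a neuron $(t,i,\ell,j)$ or the softmax of sample $i$ in round $t$, which we place in layer $L+1$.

- A neuron has *exponent* $u$ and *variable* $h$.
- A softmax has exponents $o_c-o_m$ and variables $p_c$, for $c<m$.

The variables of a gate generate the same field as the exponentials of its exponents. The *stage* of a gate is the pair $(t,\ell)$, ordered lexicographically. By (1) and (4), every exponent is a polynomial in $\xi$ and the variables of earlier stages.

### A.2 Algebraic independence

We use the following case of Ax (1971, Theorem 3). *If $f_1,\dots,f_N$ are real analytic on a connected open set $U\subseteq\mathbb R^D$ and $\mathbb Q$-linearly independent modulo constants, then*

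$$\mathrm{trdeg}_{\mathbb R}\,\mathbb R(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})\ge N+\mathrm{rank}\,(\partial f_k/\partial\xi_j).$$

Fix a finite set $Z$ of analytic functions on $U$ whose Jacobian has generic rank $D$. Let $V$ be a finite-dimensional $\mathbb Q$-space of analytic functions modulo constants. Define $\mathbb K(V)$ as the field of quotients of analytic functions that are algebraic over $\mathbb R(Z,V,e^V)$. Then

$$\mathrm{trdeg}\,\mathbb K(V)\ge D+\dim V. \tag{6}$$

To see this, append to a basis of $V$ real multiples of $D$ functionally independent members of $Z$, choosing the multipliers to preserve $\mathbb Q$-independence. Ax's theorem gives the bound $\dim V+2D$. Dropping the $D$ added exponentials loses at most $D$.

Call $V$ *tight* if (6) is an equality. For tight $V$, counting transcendence degrees against (6) gives two rules.

- **(T1)** If $f$ or $e^f$ lies in $\mathbb K(V)$, then $V+\mathbb Qf$ is tight.
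- **(T2)** Suppose each $f_k$ lies in $\mathbb K(V)(e^{f_1},\dots,e^{f_{k-1}})$. Take any basis, modulo $V$, of the span of the $f_k$. Its exponentials are algebraically independent over $\mathbb K(V)$.

**Lemma 2** *The exponents of a run are $\mathbb Q$-linearly independent modulo constants, and its variables are algebraically independent over $\mathbb R(\xi)$.*

*Proof.* We use induction on stages. By (T2) with $Z=\xi$ and $V=0$, the first claim up to a given stage implies the second.

Suppose a rational combination $f=\sum_ic_i^\top u^t_{i,\ell}$ equals a combination of earlier exponents plus a constant. Earlier exponents do not involve the variables of the stage just before $(t,\ell)$, so neither does $f$.

*Case 1: $\ell\ge2$.* The coefficient of $h^t_{i,\ell-1}$ is $c_i^\top W^t_\ell$, so $c_i=0$ by Lemma 1. The softmax layer is the same, with $A^t$ in place of $W^t_\ell$ and $\mathbf 1^\top c_i=0$.

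*Case 2: $\ell=1$, $t=0$.* Here $f$ is constant, so $\sum_ic_{ij}x_i=0$ for each $j$. The first coordinates $x_{i1}$ are independent, so $c_{ij}=0$.

*Case 3: $\ell=1$, $t\ge1$.* Expand $f$ by (5). The coefficient of $(h^{t-1}_{1,1,j})^2$ depends on $p^{t-1}_1$ unless $\sum_ic_{ij}G_{i1}=0$. Since $G_{i1}=1+x_{11}x_{i1}$, this forces $c_{ij}=0$. ∎

### A.3 Perturbations that one activation cannot see

Let $\mathcal F_t$ be the field generated over $\mathbb R$ by $\xi$ and the variables of the rounds before $t$. Let $\mathcal F_t^+$ also contain the variables $h^t_{1,\ell}$ with $\ell<L$. Then $\xi^t$ has entries in $\mathcal F_t$, and $z^t\in\mathcal F_t^+$.

For an $\mathbb R$-derivation $\partial$ of one of these fields, put

$$\beta(f)=e^{-f}\partial(e^f)-\partial f$$

for each exponent $f$ of its gates, and extend $\beta$ linearly over $\mathbb Q$. By Lemma 2 and induction on stages, $\partial\xi$ and $\beta$ can be prescribed arbitrarily with values in the field, and they determine $\partial$ linearly. When $\beta=0$, $\partial$ is ordinary differentiation in the direction $\partial\xi$.

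With $\dot u=\partial u+\beta(u)$ and $\dot o=\partial o+\beta(o)$, we have

$$\partial h=h(1-h)\dot u,\qquad\partial p=(\mathrm{diag}(p)-pp^\top)\dot o.$$

Here $\beta(o)$ is defined because the entries of $o$ sum to zero, so they are rational combinations of the exponents. The entries of $\dot o$ also sum to zero.

**Lemma 3** *Let $\partial$ be a derivation of $\mathcal F^+_{t+1}$ whose $\beta$ takes real values.*

*(a) If $\partial\xi\in\mathcal F_t^D$ and $\partial z^{t+1}=0$, then $\partial$ annihilates $W^t_2,\dots,W^t_L$, $A^t$, all variables of round $t$, and $h^{t+1}_{1,\ell}$ for $\ell<L$.*

*(b) If $\partial\xi\in\mathcal F_{t-1}^D$ and $\partial z^t=\partial z^{t+1}=0$, then also $\partial G=0$.*

*Proof.* (a) The hypotheses imply that $\partial$ preserves $\mathcal F_t$ and $\mathcal F_{t+1}$. In round $t$ or $t+1$, $\dot u_{k,\ell}$ is therefore a polynomial in $h_{k,1},\dots,h_{k,\ell-1}$ over the corresponding field. For $\ell\ge2$,

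$$\partial u_{k,\ell}=W_\ell S_{k,\ell-1}\dot u_{k,\ell-1}+(\partial W_\ell)h_{k,\ell-1}+\partial b_\ell. \tag{7}$$

Suppose one coordinate of the left side is a real constant. The coefficients of the squares $h_{k,\ell-1,j}^2$ give $\dot u_{k,\ell-1}=0$. The linear terms then show that this row of $\partial W_\ell$ vanishes. Moreover, $\partial u_{k,\ell-1}=-\beta(u_{k,\ell-1})$ is real, so the argument repeats one layer lower. We call this *descent*. It can also start from $o_k$, with $A$ in place of $W_\ell$.

Descent from $\partial z^{t+1}=0$ gives $\partial h^{t+1}_{1,\ell}=0$ for $\ell<L$. It also shows that $\partial u^{t+1}_{1,1,1}$ is real. For $L=1$ this last fact is the hypothesis itself.

Apply $\partial$ to (5) with $i=j=1$. The $k$-th summand is $v_k^\top(p_k-e_{y_k})$, where $v_k$ has distinct entries, and neither $v_k$ nor $\partial v_k$ involves a softmax variable of round $t$. Its derivative is

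$$(\partial v_k)^\top(p_k-e_{y_k})+v_k^\top\mathrm{diag}(p_k)\dot o_k-(v_k^\top p_k)(\dot o_k^\top p_k).$$

Only the last term can be quadratic in $p_k$, and $v_k^\top p_k$ is nonconstant on the hyperplane $\mathbf 1^\top p_k=1$. Hence $\dot o_k^\top p_k$ is constant on that hyperplane. Since $\mathbf 1^\top\dot o_k=0$, we get $\dot o_k=0$ for every $k$. Descent in round $t$ finishes (a).

(b) Part (a) now applies to both $t-1$ and $t$. Apply $\partial$ to (5) for the step from $t-1$ to $t$. We find that

$$\sum_k(\partial G_{ik})\,h_{k,1,1}(1-h_{k,1,1})\,J_{k,1}^\top(p_k-e_{y_k}),$$

evaluated in round $t-1$, is real. Since $\partial G_{ik}\in\mathcal F_{t-1}$, the dependence on $p_k$ forces $\partial G_{ik}=0$. ∎

## B PROOF OF THEOREM 1

Let $\rho_s$ be the generic rank of the Jacobian of $(z^0,\dots,z^{s-1})$. The entries of this Jacobian lie in $\mathcal F_s$.

**Arbitrary learning rates.** Suppose $\rho_{s+3}=\rho_s<D$. Choose a nonzero kernel vector in $\mathcal F_s^D$, and let $\partial$ be differentiation along it, so that $\beta=0$. Then $\partial z^{s+1}=\partial z^{s+2}=0$.

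By Lemma 3 with $t=s+1$, $\partial$ annihilates $G$, $W_2^t,\dots,W_L^t$, $A^t$ and all $u^t_{i,\ell}$ and $o^t_i$. By Cholesky factorization, the normalized $X$ is algebraic over $\mathbb R(G)$, so $\partial X=0$. The inputs affinely span $\mathbb R^d$, so (1) gives $\partial\xi^t=0$. This contradicts Lemma 1.

The rank therefore increases at least once in every three rounds until it reaches $D$. Thus $\rho_{3D}=D$, and Theorem 2 gives (c).

**Constant learning rate.** We use the standard shift argument of observability theory. Now $z^{t+1}=z^t\circ\Psi$ for a single round map $\Psi$. By Lemma 1, composition with $\Psi$ is well defined and injective on quotients of analytic functions.

If $dz^s$ is a combination of $dz^0,\dots,dz^{s-1}$, then pulling back by $\Psi$ repeatedly shows that all later differentials are too. Since the rank eventually reaches $D$, we get $\rho_s=\min(s,D)$. Theorem 2 with $s=D$ gives (b).

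For (a), write $dg=\sum_{t\le r}c_t\,dz^t$ with $c_r\ne0$ and $r\le D-1$. Training does not change the data, so $g\circ\Psi=g$. Therefore

$$dg=\sum_{t\le r}(c_t\circ\Psi)\,dz^{t+1}.$$

If $r\le D-2$, these are two different expansions in the basis $dz^0,\dots,dz^{D-1}$, which is impossible. So $r=D-1$, and $(z^0,\dots,z^{D-2},g)$ is a local diffeomorphism at almost every $\xi$. At such a point, $g$ varies over an open interval while the first $D-1$ uploads stay fixed. ∎

## C PROOF OF THEOREM 2

### C.1 Reduction to an identity

Replace each upload by its preactivation, which is an exponent. Fix one of the finitely many alternative label vectors $y'$, and use primes for its run.

Choose $D$ uploads $\zeta$ from the rounds before $s$ with nonzero Jacobian determinant. Let $\zeta'$ be the same uploads in the primed run. For almost every $\xi$, the map $\zeta$ is a local diffeomorphism at $\xi$, and by Sard's theorem $\zeta(\xi)$ is a regular value of $\zeta'$.

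The pairs with $\zeta(\xi)=\zeta'(\xi')$ and both Jacobians invertible are covered by countably many graphs $\xi'=\tau(\xi)$, where $\tau$ is an analytic local diffeomorphism on a ball $U$. On each graph, the remaining uploads agree either identically or only on a null set.

It suffices to treat a graph on which all uploads agree identically, and to show that the two datasets are equivalent there. We regard both runs as functions on $U$. Since $\tau$ is a local diffeomorphism, Appendix A applies to both.

### C.2 A common field for the two runs

Put $t=s+1$. Let $Z$ consist of all uploads through round $t+1$, and let $\mathcal F=\mathcal F^+_{t+1}$. Let $\mathcal A$ be the $\mathbb Q$-span, modulo constants, of the exponents of the gates of $\mathcal F$. Define $\mathcal F'$ and $\mathcal A'$ likewise. By Lemma 2, both spans have the same dimension $M$, and both fields have transcendence degree $D+M$.

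Put $\mathcal B=\mathcal A\cap\mathcal A'$. Choose a basis of $\mathcal B$ whose members are, up to constants, integer combinations of exponents in each run. Let $\mathcal E$ be the field generated by $Z$, this basis and its exponentials. Then $\mathcal E\subseteq\mathcal F\cap\mathcal F'$. Applying (6) to $\mathcal A+\mathcal A'$ gives

$$D+2M-\dim\mathcal B\le\mathrm{trdeg}\,\mathcal F\mathcal F'\le2(D+M)-\mathrm{trdeg}\,\mathcal E.$$

Thus $\mathrm{trdeg}\,\mathcal E\le D+\dim\mathcal B$. By (6) equality holds, and $\mathcal B$ is tight.

The derivations of $\mathcal F$ that vanish on $\mathcal E$ therefore form an $\mathcal F$-space of dimension $M-\dim\mathcal B$. Each has $\beta|_{\mathcal B}=0$. Each is also determined by its $\beta$, because $Z$ has Jacobian rank $D$. Comparing dimensions, every $\beta$ that vanishes on $\mathcal B$ occurs. So the space has a basis of derivations with rational-valued $\beta$.

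For a member of this basis, the equations $\partial\zeta=0$ form a nonsingular linear system for $\partial\xi$, with all coefficients in $\mathcal F_s=\mathcal F_{t-1}$. Both parts of Lemma 3 therefore apply. In characteristic zero, an element annihilated by all derivations over $\mathcal E$ is algebraic over $\mathcal E$. Hence $\mathbb K(\mathcal B)$ contains

$$G,\quad W^t_2,\dots,W^t_L,\quad A^t,\quad\text{all variables of round }t,\quad h^{t+1}_{1,\ell}\ \ (\ell<L). \tag{8}$$

By symmetry it also contains the primed versions.

Enlarge $\mathcal B$ to $V$ by adding, for both runs, the exponents of the gates whose variables are listed in (8). Then $e^V\subseteq\mathbb K(\mathcal B)$, and $V$ is tight by (T1). Put $\mathbb K=\mathbb K(V)$. For both runs, $\mathbb K$ contains the $u^t_{i,1}$, and by (1) it contains $b_2^t,\dots,b_L^t$ and $a^t$.

Call a gate *new* if it belongs to $\mathcal F^+_{t+4}$ but not to $\mathcal F$, and likewise in the primed run. By (4) and (5), each new exponent is a polynomial over $\mathbb K$ in the new variables of earlier stages of its run. So is the last upload, $z^{t+4}=z^{s+5}$.

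No nontrivial rational combination $f$ of the new exponents of one run lies in $V$. Otherwise $e^f$ would lie in $\mathbb K(\mathcal B)$ and be algebraic over both $\mathcal F$ and $\mathcal F'$, contrary to Lemma 2.

### C.3 Matching the gates

Let $f_1,\dots,f_N$ be a $\mathbb Z$-basis of the group generated modulo $V$ by the new exponents of both runs. By (T2),

$$\Lambda=\mathbb K[e^{\pm f_1},\dots,e^{\pm f_N}]$$

is a Laurent polynomial ring, so it has unique factorization. Each new exponent $u$ satisfies $e^u=\kappa e^{\nu\cdot f}$ with $\kappa\in\mathbb K^\times$ and $\nu\in\mathbb Z^N$. Within one run, the vectors $\nu$ are linearly independent.

The *denominator* of a new gate is $Q=1+\sum e^u$, summed over its exponents. Its *direction* is the real span of the corresponding vectors $\nu$. Different gates of one run have different directions. We need three facts.

1. *Every nonunit factor of $Q$ determines the direction.* The Newton polytope of $Q$ is a simplex. That of a nonunit factor is a Minkowski summand other than a point, so it is a homothetic copy of the simplex.

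2. *$Q$ is squarefree.* Choose a linear form $\lambda$ with $\lambda(\nu)=1$ for each exponent of the gate. The $\mathbb K$-derivation $e^{\nu\cdot f}\mapsto\lambda(\nu)e^{\nu\cdot f}$ sends $Q$ to $Q-1$. A repeated factor of $Q$ would divide both.

3. *Let $g$ be a polynomial over $\mathbb K$ in the new variables of one run. Its poles in $\Lambda$ are exactly the irreducible factors of the denominators of the gates occurring in $g$.* First work in the Laurent subring generated by that run's exponentials, where each $Q$ is prime. The variables of a gate are $e^u/Q$. If $g$ has degree $k\ge1$ in them, it has a pole of order $k$ along $Q$, because $Q$ divides no nonzero homogeneous polynomial in these $e^u$. There are no other poles. Finally, $\Lambda$ is a free module over the subring, so coprime elements remain coprime in $\Lambda$.

Now suppose that polynomials $g$ and $g'$ in the new variables of the two runs are the same function. By these facts, their gates correspond bijectively through their directions, and corresponding denominators agree up to a unit of $\Lambda$.

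The probability vector of a gate, $(h,1-h)$ or $p$, is the list of the terms of $Q$ divided by $Q$. So *corresponding gates have the same probability vector up to a permutation*. Taking logarithms of ratios, the exponents of either gate are integer combinations of those of the other.

Apply this to $z^{t+4}=z'^{t+4}$, and then recursively to the exponents of corresponding gates. To track the result, draw an arrow from $z^{t+4}$ to each new gate occurring in it, and from each new gate to each new gate occurring in its exponents. The correspondence is an isomorphism between the parts of the two graphs reachable from $z^{t+4}$.

Arrows lead to earlier stages. Within its own round, a gate in layer $\ell\ge2$ points exactly to the new gates of the same sample in layer $\ell-1$. By (5), a first-layer exponent in rounds $t+2,t+3,t+4$ involves every softmax of the preceding round.

Thus every new gate is reachable, and the length of the longest path to it determines its stage. The correspondence therefore preserves stages. Within a round it also preserves the grouping by samples, since the new gates of a sample are those reachable from its softmax within that round.

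### C.4 Reading off the data

The new variables of round $t+1$ generate the same field $\mathbb K^*$ over $\mathbb K$ in both runs. We now compare polynomials over $\mathbb K^*$ in the variables of round $t+2$, and omit this superscript.

Reorder the primed samples so that the correspondence in this round preserves sample indices. Since $\sigma(-u)=1-\sigma(u)$, there are signed permutation matrices $P_{k,\ell}$ and permutation matrices $\Pi_k$ with

$$u'_{k,\ell}=P_{k,\ell}u_{k,\ell},\qquad h'_{k,\ell}-\tfrac12\mathbf 1=P_{k,\ell}\big(h_{k,\ell}-\tfrac12\mathbf 1\big),\qquad o'_k=\Pi_ko_k.$$

Substituting $h_{k,L}=\frac12\mathbf 1$ in the last identity shows that $\Pi_k(\frac12A\mathbf 1+a)$ does not depend on $k$. The entries of $\frac12A\mathbf 1+a$ are distinct by Lemma 1, so all $\Pi_k$ coincide. Rename the primed classes so that $\Pi_k=I$.

Comparing linear terms gives $W'_\ell=P_{k,\ell}W_\ell P_{k,\ell-1}^\top$ for $\ell\ge2$, and $A'=AP_{k,L}^\top$. Hence $J'_k=J_kP_{k,1}^\top$. Write $P_{k,1}e_1=\epsilon_ke_{j_k}$ with $\epsilon_k=\pm1$, so that $J'_{k,j_k}=\epsilon_kJ_{k,1}$.

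The correspondence in round $t+3$ gives a permutation $\pi$ of the samples and, for each $i$, an index $j$ and a sign $\epsilon_i^*$ such that

$$u'^{\,t+3}_{\pi(i),1,j}=\epsilon^*_i\,u^{t+3}_{i,1,1}.$$

Expand both sides by (5). On each side, the $k$-th summand involves only the variables of sample $k$ and vanishes at $h_{k,1}=0$. So the summands agree one by one:

$$G'_{\pi(i),k}\,h'_{k,1,j}(1-h'_{k,1,j})\,J'^{\top}_{k,j}(p_k-e_{y'_k})=\epsilon_i^*\,G_{ik}\,h_{k,1,1}(1-h_{k,1,1})\,J_{k,1}^\top(p_k-e_{y_k}).$$

The dependence on the first-layer variables forces $j=j_k$. The dependence on $p_k$ gives

$$G_{ik}=\epsilon_i^*\,G'_{\pi(i),k}\,\epsilon_k. \tag{9}$$

What remains is $J_{k,1}^\top(e_{y_k}-e_{y'_k})=0$. The entries of $J_{k,1}$ are distinct, so $y'_k=y_k$ for every $k$.

Put $P=\mathrm{diag}(\epsilon_k)$. Equation (9) says that $G=P^*G'P$ for a signed permutation matrix $P^*$. Therefore $G^2=G^\top G=(PG'P)^2$. At each point of $U$, both $G$ and $PG'P$ are positive semidefinite, so $G=PG'P$ by uniqueness of the square root.

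View $X$ and $X'$ as $n\times d$ matrices. The range of $G'=\mathbf 1\mathbf 1^\top+X'X'^\top$ contains $\mathbf 1$. Hence the fixed sign vector $\epsilon=P\mathbf 1$ lies in the column space of $[\mathbf 1,X]$ throughout $U$. If $\epsilon\ne\pm\mathbf 1$, then $[\mathbf 1,\epsilon,X]$ has generic rank $d+2$, because $n\ge d+2$. This is a contradiction.

So $P=\pm I$ and $G'=G$. Equal Gram matrices mean that $X'$ is an orthogonal image of $X$. The labels agree as well, which proves Theorem 2. ∎

### C.5 Proof of Corollary 1

Fix a typical $\xi$ and a label vector $y'$. By Appendix C.1, $\zeta'$ is a local diffeomorphism at every exact explanation. There are therefore finitely many exact explanations with $\|\xi'\|\le R$, and each has a dataset equivalent to $(X,y)$.

Near each of them, the distance to it is at most a constant times the mismatch in the uploads. Outside these neighborhoods, compactness bounds the mismatch away from zero. Taking the worst constants over the finitely many $y'$ gives $c$ and $\varepsilon_0$. ∎
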